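\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Distance Estimates for a Proximal Gradient Method
with a Strongly Quasar-Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the main theorem of Brito,
Lara and Yuan on a weighted proximal-gradient method with a strongly
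quasar-convex regularizer. The theorem provides a geometric and an asymptotic
bound for the distance from the iterates to a global minimizer of the unweighted
objective. We obtain both bounds, with the original constants, from one
inequality for approximate minimizers. The main observation is that each iterate
approximately solves the subproblem that produces its successor, with an error no
larger than the decrease of the weighted objective. The proof needs no
subdifferentials, accumulation points or sufficient-decrease estimate, and it
treats all values of the strong-convexity modulus at once. It also covers the
endpoint of the step-size range, where consecutive iterates can stay a fixed
distance apart.

\medskip

\noindent{\small \emph{Keywords}: Proximal gradient algorithms; Quasar-convexity;
Approximate minimizers; Distance estimates}

\medskip

\noindent {\bf Mathematics Subject Classification:} 90C26; 90C30.
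\end{abstract}

\section{Introduction}

Proximal-gradient methods with a nonconvex regularizer are usually analyzed
through their accumulation points. One proves a sufficient decrease of the
objective, bounds a subgradient by the length of the step, and passes to the limit
in the optimality condition along a subsequence on which the function values
converge~\cite{ABS}. This produces critical points, and further structure is
needed to relate them to global minimizers.

Strong quasar-convexity~\cite{HSS} is one such structure. In the nonsmooth case it
gives linear convergence of the proximal point algorithm~\cite{BLL}. High-order
proximal methods for this class are studied in~\cite{ABKLY}, and characterizations
by Dini derivatives and subgradients are given in~\cite{MSHS}. Brito, Lara and
Yuan~\cite{BLY} consider the sum $f=g+h$ of a smooth $\mu$-strongly convex function
$g$, with $\mu\geq0$, and a $(\kappa,\gamma)$-strongly quasar-convex function $h$.
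Their method,
\[
 x_{k+1}\in\Prox_{\beta h}\bigl(x_k-\kappa\beta\nabla g(x_k)\bigr),
\]
is a descent method for $F_\kappa=\kappa g+h$. Their main theorem
\cite[Theorem~3.15]{BLY} nevertheless locates the iterates relative to any global
minimizer $x^*$ of $f$. The iterates approach an explicit ball around $x^*$ at a
geometric rate, and
$\limsup_k\|x_k-x^*\|\leq C_\mu\limsup_k\|\nabla g(x_k)\|$ for an explicit
constant $C_\mu$.

The proof in~\cite{BLY}, the only one we know of, has two branches for the
asymptotic bound. For $\mu\leq\kappa\gamma/(2-\kappa)$, it optimizes a
one-parameter family of inequalities \cite[Theorem~3.2, Proposition~3.5]{BLY}. For
larger $\mu$, it carries out the accumulation-point analysis described above
\cite[Lemmas~3.6--3.9, Theorem~3.10]{BLY} and then estimates the distance from a
critical point to $x^*$ \cite[Lemma~3.13, Proposition~3.14]{BLY}. The second branch
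is in fact valid for every $\mu$, so the original proof can be shortened just by
deleting the first.

Our contribution is a proof that needs neither the parametric inequalities nor the
accumulation-point analysis. The subproblem solved at step $k$ majorizes $F_\kappa$
and agrees with it at $x_k$. Hence $x_k$ itself solves this subproblem up to the
error $F_\kappa(x_k)-F_\kappa(x_{k+1})$, which tends to zero because a bounded
monotone sequence converges. One inequality for approximate minimizers
(Lemma~\ref{lem:radial}) is then used three times. At $x^*$ and at $x_{k+1}$ it
gives the geometric bound, and at $x_k$ it gives the asymptotic bound. The step
$x_{k+1}-x_k$ is never estimated. Indeed, the proof still works at the largest
descent step size, where the steps need not tend to zero
(Example~\ref{ex:endpoint}).

Several ingredients come from earlier work. Lemma~\ref{lem:radial} is an
approximate version of \cite[Proposition~15]{BLL} and \cite[Lemma~3.13]{BLY}.
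Testing a majorizing model on a segment that starts at the current iterate is a
device of Nesterov and Polyak~\cite{NP} and Nesterov~\cite{N13}, and
Mairal~\cite{M} derives asymptotic stationarity from majorization in a general
setting. From~\cite{BLY} we keep two computations: the recurrence for the distance
to the minimizer of $h$, and the completion of a square in their
Proposition~3.14, which we perform at an arbitrary point. Every step is proved
below, starting from the definition of quasar-convexity and the standard quadratic
bounds for smooth and for strongly convex functions.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:algorithm}
proves the theorem. In Section~\ref{sec:application} we deduce the estimates for
$\ell_p$-regularized least squares, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product and norm. The closed ball of
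center $x$ and radius $r$ is $\overline{\mathbb B}(x,r)$, and
$(t)_+=\max\{t,0\}$. Let $h:\R^n\to\R\cup\{+\infty\}$ be proper, that is, let
$\dom h=\{x:h(x)<+\infty\}$ be nonempty. For $\varepsilon\geq0$, a point $u$ is an
\emph{$\varepsilon$-minimizer} of $h$ if $h(u)\leq h(x)+\varepsilon$ for all $x$.
Such a point lies in $\dom h$. For $\beta>0$, we put
\[
 \Prox_{\beta h}(y)=\argmin_{x\in\R^n}\Bigl\{h(x)+\frac1{2\beta}\|x-y\|^2\Bigr\}.
\]

A differentiable function $\varphi:\R^n\to\R$ is \emph{$\ell$-smooth} if its
gradient is $\ell$-Lipschitz. In that case the descent lemma
\cite[Lemma~1.2.3]{N04} states that
\begin{equation}\label{eq:upper}
 \varphi(w)\leq\varphi(x)+\langle\nabla\varphi(x),w-x\rangle+\frac\ell2\|w-x\|^2,
 \qquad\forall\,x,w\in\R^n.
\end{equation}
It is \emph{$\mu$-strongly convex}, with $\mu\geq0$, if
\begin{equation}\label{eq:lower}
 \varphi(w)\geq\varphi(x)+\langle\nabla\varphi(x),w-x\rangle+\frac\mu2\|w-x\|^2,
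 \qquad\forall\,x,w\in\R^n.
\end{equation}

\begin{definition}[see \cite{BLL,BLY,HSS}]
Let $\kappa\in\,]0,1]$ and $\gamma>0$. A proper function $h$ is
\emph{$(\kappa,\gamma)$-strongly quasar-convex} with respect to
$\overline x\in\argmin h$ if, whenever $x\in\dom h$ and $\lambda\in[0,1]$,
\[
 h(\lambda\overline x+(1-\lambda)x)\leq\kappa\lambda h(\overline x)
 +(1-\kappa\lambda)h(x)
 -\lambda\Bigl(1-\frac{\lambda}{2-\kappa}\Bigr)\frac{\kappa\gamma}2
 \|x-\overline x\|^2.
\]
\end{definition}

We use throughout the abbreviation
\[
 \sigma=\frac{\kappa\gamma}{2-\kappa},\qquad\text{so that}\qquad
 \gamma+\sigma=\frac{2\gamma}{2-\kappa}=\frac{2\sigma}{\kappa}.
\]
When $\overline x=0$ and $h(0)=0$, the definition reads
\begin{equation}\label{eq:segment}
 0\leq h((1-\lambda)x)\leq(1-\kappa\lambda)h(x)
 -\frac\sigma2\lambda(2-\kappa-\lambda)\|x\|^2.
\end{equation}
For $\lambda<1$ we have $2-\kappa-\lambda\geq1-\kappa\lambda>0$, so
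\eqref{eq:segment} gives $h(x)\geq\frac\sigma2\lambda\|x\|^2$. As
$\lambda\uparrow1$, we recover the known growth estimate \cite[Corollary~1]{HSS}
\begin{equation}\label{eq:growth}
 h(x)\geq\frac\sigma2\|x\|^2,\qquad\forall\,x\in\R^n.
\end{equation}

\section{The Proximal-Gradient Algorithm}\label{sec:algorithm}

The hypotheses of this section are those of~\cite{BLY}, except that $L=0$ is
allowed.
\begin{enumerate}
 \item[(H1)] $g:\R^n\to\R$ is $L$-smooth and $\mu$-strongly convex, with
 $0\leq\mu\leq L$.
 \item[(H2)] For some $\kappa\in\,]0,1]$ and $\gamma>0$, the proper lower
 semicontinuous function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with
 respect to its minimizer $\overline x_h$.
\end{enumerate}
Let $f=g+h$ and $F_\kappa=\kappa g+h$. Translating the variable or adding a
constant to $h$ affects neither the algorithm nor Theorem~\ref{thm:main}. We
therefore assume in this section that
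\[
 \overline x_h=0\qquad\text{and}\qquad h(0)=0.
\]

\begin{algorithm}[H]
\caption{Weighted proximal-gradient method of \cite{BLY}, with constant step}
\label{alg:pg}
\begin{description}
 \item[Step 0.] Choose $x_1\in\dom h$ and $\beta>0$ with $\kappa\beta L\leq1$.
 \item[Step 1.] For $k=1,2,\dots$, put $y_k=x_k-\kappa\beta\nabla g(x_k)$ and
 select any $x_{k+1}\in\Prox_{\beta h}(y_k)$.
\end{description}
\end{algorithm}

In~\cite{BLY}, a run with $x_{k+1}=x_k$ is stopped and continued as a constant
sequence. This is one of the selections allowed in Step~1. By \eqref{eq:lower} and
\eqref{eq:growth}, $f$ and the proximal objectives are coercive. Since they are
also lower semicontinuous, they attain their minima.

Consider the quadratic model
\[
 \varphi_k(x)=\kappa g(x_k)+\kappa\langle\nabla g(x_k),x-x_k\rangle
 +\frac1{2\beta}\|x-x_k\|^2.
\]
Its gradient is $\nabla\varphi_k(x)=(x-y_k)/\beta$. Thus $\varphi_k$ is
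$(1/\beta)$-smooth and differs from $\|\cdot-y_k\|^2/(2\beta)$ by a constant, so
$x_{k+1}$ minimizes $\varphi_k+h$. Moreover, $\kappa g\leq\varphi_k$ by
\eqref{eq:upper} and $\kappa\beta L\leq1$. Therefore
\begin{equation}\label{eq:chain}
 F_\kappa(x_{k+1})\leq\min(\varphi_k+h)\leq(\varphi_k+h)(x_k)=F_\kappa(x_k).
\end{equation}

The following lemma will be applied to $g+h$ and to $\varphi_k+h$.

\begin{lemma}[Radial inequality for approximate minimizers]\label{lem:radial}
Assume {\rm(H2)}. Let $\varphi$ be $\ell$-smooth, let $0\leq\varepsilon<1$, and let
$u$ be an $\varepsilon$-minimizer of $\varphi+h$. Then
\begin{equation}\label{eq:radial}
 \langle\nabla\varphi(u),u\rangle+\kappa h(u)+\frac{\kappa\gamma}2\|u\|^2
 \leq\sqrt\varepsilon\,\Bigl(1+\frac{\ell+\sigma}2\|u\|^2\Bigr).
\end{equation}
In particular, every exact minimizer $u$ of $\varphi+h$ satisfies
\begin{equation}\label{eq:radial0}
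 \sigma\|u\|^2\leq-\langle\nabla\varphi(u),u\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the left-hand side of \eqref{eq:radial}. For $\lambda\in\,]0,1]$,
inequalities \eqref{eq:upper} and \eqref{eq:segment}, with
$\sigma(2-\kappa)=\kappa\gamma$, give
\[
 -\varepsilon\leq(\varphi+h)((1-\lambda)u)-(\varphi+h)(u)
 \leq-\lambda\Delta+\lambda^2\,\frac{\ell+\sigma}2\|u\|^2.
\]
Divide by $\lambda$ and let $\lambda\downarrow\sqrt\varepsilon$ to obtain
\eqref{eq:radial}. For $\varepsilon=0$, inserting \eqref{eq:growth} and using
$\kappa(\sigma+\gamma)=2\sigma$ gives \eqref{eq:radial0}.
\end{proof}

We also need the classical Lipschitz estimate for a gradient step. The argument
below, a variant of the one behind \cite[Theorem~2.1.5]{N04}, obtains it without
passing through cocoercivity.

\begin{lemma}[Gradient step]\label{lem:gradient}
Assume {\rm(H1)}, and let $\tau>0$ satisfy $\tau L\leq1$. Then, for all $x\in\R^n$,
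\[
 \|x-\tau\nabla g(x)+\tau\nabla g(0)\|\leq(1-\tau\mu)\|x\|.
\]
\end{lemma}

\begin{proof}
We may assume $x\neq0$. For any $w\in\R^n$, \eqref{eq:lower} and \eqref{eq:upper}
give
\begin{align*}
 g(x)-\langle\nabla g(x),x\rangle+\tfrac\mu2\|x\|^2&\leq g(0),\\
 g(0)+\langle\nabla g(0),w\rangle+\tfrac\mu2\|w\|^2&\leq g(w),\\
 g(w)-\langle\nabla g(x),w-x\rangle-\tfrac1{2\tau}\|w-x\|^2&\leq g(x).
\end{align*}
Adding these and multiplying by $\tau$, we get
\[
 \langle x-\tau\nabla g(x)+\tau\nabla g(0),w\rangle
 \leq\frac{1-\tau\mu}2\bigl(\|x\|^2+\|w\|^2\bigr).
\]
Maximize over $\|w\|=\|x\|$ and divide by $\|x\|$.
\end{proof}

\subsection{Convergence Results}

For $L>0$ and $\beta<1/(\kappa L)$, the next statement is
\cite[Theorem~3.15]{BLY}, and in that case $q>0$. If $q=0$, we read $q^0$ as $1$.

\begin{theorem}[Distance estimates]\label{thm:main}
Assume {\rm(H1)--(H2)}. Let $\{x_k\}_k$ be generated by Algorithm~\ref{alg:pg},
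and let $x^*\in\argmin f$. Define $G^*=\|\nabla g(x^*)\|$,
$M_\infty=\limsup_k\|\nabla g(x_k)\|$, and
\begin{gather*}
 q=\frac{1-\kappa\beta\mu}{1+\beta\kappa\gamma/(2-\kappa)}\in[0,1[,\qquad
 C_\mu=\frac{(2-\kappa)+\sqrt{2(2-\kappa)(1+\mu/\gamma)}}{\kappa\gamma+2\mu},\\
 r=\frac{(2-\kappa)G^*}{\kappa\gamma},\qquad
 R_f=r\left(1+\frac{\kappa\gamma+(2-\kappa)L}{\gamma+(2-\kappa)\mu}\right).
\end{gather*}
\begin{enumerate}
\item[$(a)$] For all $k\geq1$,
\begin{gather*}
 \|x_k-x^*\|\leq q^{k-1}\bigl(\|x_1-x^*\|+2r\bigr)+(1-q^{k-1})R_f,\\
 \dist\bigl(x_k,\overline{\mathbb B}(x^*,R_f)\bigr)
 \leq q^{k-1}\bigl(\|x_1-x^*\|+2r-R_f\bigr)_+,
\end{gather*}
and $R_f$ does not depend on $\beta$.
\item[$(b)$] $\limsup_k\|x_k-x^*\|\leq\min\{R_f,\ C_\mu M_\infty\}$.
\end{enumerate}
When $G^*=0$, we have $R_f=0$ and $\|x_k-x^*\|\leq q^{k-1}\|x_1-x^*\|$ for all $k$.
\end{theorem}

\begin{proof}
We first express the constants through $\sigma$. With
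$s=\sqrt{(\gamma+\mu)(\gamma+\sigma)}>\gamma$,
\begin{equation}\label{eq:constants}
 G^*=\sigma r,\quad
 1-q=\frac{\beta(\sigma+\kappa\mu)}{1+\beta\sigma},\quad
 R_f-r=\frac{\kappa(\sigma+L)r}{\sigma+\kappa\mu},\quad
 C_\mu=\frac1{s-\gamma}.
\end{equation}
For the last identity, multiply the numerator and the denominator of $C_\mu$ by
$\gamma/(2-\kappa)$. They become $\gamma+s$ and
$\gamma\sigma+\mu(\gamma+\sigma)=s^2-\gamma^2$.

\medskip
\noindent$(a)$ Apply \eqref{eq:radial0} to the minimizer $x^*$ of $g+h$ and to the
minimizer $x_{k+1}$ of $\varphi_k+h$:
\[
 \sigma\|x^*\|^2\leq-\langle\nabla g(x^*),x^*\rangle,\qquad
 (1+\beta\sigma)\|x_{k+1}\|^2\leq\langle y_k,x_{k+1}\rangle.
\]
The first inequality gives $\|x^*\|\leq r$, and hence
$\|\nabla g(0)\|\leq G^*+Lr=(\sigma+L)r$. The second, followed by
Lemma~\ref{lem:gradient} with $\tau=\kappa\beta$, gives
\[
 (1+\beta\sigma)\|x_{k+1}\|\leq\|y_k\|
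 \leq(1-\kappa\beta\mu)\|x_k\|+\kappa\beta(\sigma+L)r.
\]
By \eqref{eq:constants}, this says that
$\|x_{k+1}\|\leq q\|x_k\|+(1-q)(R_f-r)$. Thus $a_k=\|x_k\|+r-R_f$ satisfies
$a_{k+1}\leq qa_k$. Using $\|x^*\|\leq r$ twice more, we obtain
\[
 \|x_k-x^*\|-R_f\leq a_k\leq q^{k-1}a_1
 \leq q^{k-1}\bigl(\|x_1-x^*\|+2r-R_f\bigr).
\]
This is the first estimate in $(a)$, and its positive part is the second. It also
yields the assertion for $G^*=0$ and the bound $R_f$ in $(b)$.

\medskip
\noindent$(b)$ For $u\in\dom h$, put
\[
 e(u)=\langle\nabla g(u),u\rangle+h(u)+\frac\gamma2\|u\|^2.
\]
By \eqref{eq:chain}, the point $x_k$ is an $\varepsilon_k$-minimizer of
$\varphi_k+h$, where $\varepsilon_k=F_\kappa(x_k)-F_\kappa(x_{k+1})\geq0$. Since
$h\geq0$, we have $F_\kappa\geq\kappa f\geq\kappa f(x^*)$. The values
$F_\kappa(x_k)$ therefore converge, and $\varepsilon_k\to0$. As
$\nabla\varphi_k(x_k)=\kappa\nabla g(x_k)$ and $\{x_k\}_k$ is bounded by $(a)$,
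Lemma~\ref{lem:radial} gives, for large $k$,
\begin{equation}\label{eq:residual}
 \kappa\,e(x_k)\leq\sqrt{\varepsilon_k}\,
 \Bigl(1+\frac{\beta^{-1}+\sigma}2\|x_k\|^2\Bigr)\longrightarrow0.
\end{equation}

Now take any $u\in\dom h$, and write $z=u-x^*$ and $v=\nabla g(u)$. From
$f(u)\geq f(x^*)$, \eqref{eq:growth} and \eqref{eq:lower},
\[
 h(u)\geq h(x^*)+g(x^*)-g(u)
 \geq\frac\sigma2\|x^*\|^2-\langle v,z\rangle+\frac\mu2\|z\|^2.
\]
Insert this and $u=z+x^*$ into $e(u)$, and complete the square in $x^*$:
\begin{align*}
 2e(u)&\geq(\gamma+\mu)\|z\|^2+2\langle\gamma z+v,x^*\rangle
 +(\gamma+\sigma)\|x^*\|^2\\
 &\geq\frac{s^2\|z\|^2-\|\gamma z+v\|^2}{\gamma+\sigma}.
\end{align*}
Hence $s\|z\|\leq\gamma\|z\|+\|v\|+\sqrt{2(\gamma+\sigma)(e(u))_+}$. By
\eqref{eq:constants}, this is
\begin{equation}\label{eq:comparison}
 \|u-x^*\|\leq C_\mu\Bigl(\|\nabla g(u)\|+\sqrt{2(\gamma+\sigma)(e(u))_+}\Bigr).
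\end{equation}
Taking $u=x_k$ and using \eqref{eq:residual}, we conclude that
$\limsup_k\|x_k-x^*\|\leq C_\mu M_\infty$.
\end{proof}

The rest of the paper consists of complements, none of which was used above.

\begin{remark}[Hilbert spaces]
Finite dimension and lower semicontinuity served only to ensure that $x^*$ and the
proximal points exist. Whenever these exist, Theorem~\ref{thm:main} holds in any
real Hilbert space, with the same proof.
\end{remark}

\begin{remark}[Critical points]
The estimate $\|u-x^*\|\leq C_\mu\|\nabla g(u)\|$ at critical points $u$ of
$F_\kappa$ \cite[Proposition~3.14]{BLY} is the case $e(u)\leq0$ of
\eqref{eq:comparison}. To see this, we argue as in \cite[Lemma~3.13]{BLY}. A
Fr\'echet subgradient $w$ of $h$ at $u$ satisfies
$h((1-\lambda)u)\geq h(u)-\lambda\langle w,u\rangle+o(\lambda)$, so
\eqref{eq:segment} gives
$\kappa h(u)+\frac{\kappa\gamma}2\|u\|^2\leq\langle w,u\rangle$. This inequality is
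preserved under limits of $(u,h(u),w)$, and so it holds for limiting subgradients.
At a critical point we may take $w=-\kappa\nabla g(u)$, which gives $e(u)\leq0$.
\end{remark}

The property $x_{k+1}-x_k\to0$ enters both branches of the proof in~\cite{BLY},
where $\kappa\beta L<1$. The next example, built on the two-valued proximal map in
\cite[Remark~14]{BLL}, shows that it can fail under the hypotheses of
Theorem~\ref{thm:main}.

\begin{example}[Steps that do not vanish]\label{ex:endpoint}
On $\R$, take $g(x)=(x-3)^2/2$ and $h(x)=\sqrt{|x|}+x^2/4$, with $\mu=L=1$,
$\kappa=1/2$ and $\gamma=3/2$. Then $\sigma=1/2$, and \eqref{eq:segment} follows
from
\[
 \sqrt{1-\lambda}\leq1-\frac\lambda2,\qquad
 (1-\lambda)^2=1-\frac\lambda2-\lambda\Bigl(\frac32-\lambda\Bigr).
\]
For $\beta=2$ we have $\kappa\beta L=1$ and $y_k=3$ for all $k$. The proximal
objective $h(x)+(x-3)^2/4$ exceeds $9/4$ for $x<0$. At $x=t^2$ with $t\geq0$, it
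equals
\[
 \frac94+\frac t2(t-1)^2(t+2).
\]
Thus $\Prox_{\beta h}(3)=\{0,1\}$, and $0,1,0,1,\dots$ is a run of
Algorithm~\ref{alg:pg}.
\end{example}

\section{Application to \texorpdfstring{$\ell_p$}{lp}-Regularized Least Squares}
\label{sec:application}

Let $A\in\R^{m\times n}$, $b\in\R^m$, $\rho>0$ and $0<\kappa<p<1$, and consider
\[
 g(x)=\|Ax-b\|^2,\qquad h(x)=\rho\|x\|_p^p=\rho\sum_{i=1}^n|x_i|^p.
\]
Here (H1) holds with $L=2\|A\|_2^2$ and $\mu=2\lambda_{\min}(A^\top A)$, whereas
$h$ is strongly quasar-convex on balls \cite[Example~8]{BLL} but not on $\R^n$. The
estimates in \cite[Corollary~4.5]{BLY} are obtained by localizing the proof of the
main theorem. With the confinement argument of \cite[Proposition~4.4]{BLY}, they
also follow from its statement.

\begin{corollary}
Let $\{x_k\}_k$ be generated by Algorithm~\ref{alg:pg} for these functions, and let
$x^*\in\argmin f$. If $R>0$ and $\rho R^p\geq\max\{F_\kappa(x_1),\|b\|^2\}$, then
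all conclusions of Theorem~\ref{thm:main} hold with
$\gamma=2\rho(p-\kappa)R^{p-2}/\kappa$.
\end{corollary}

\begin{proof}
Let $\widetilde h$ equal $h$ on $K=\overline{\mathbb B}(0,R)$ and $+\infty$
elsewhere. For $x\in K$ we have $h(x)\geq\rho\|x\|^p\geq\rho R^{p-2}\|x\|^2$, and
therefore
\[
 h((1-\lambda)x)=(1-\lambda)^ph(x)\leq(1-p\lambda)h(x)
 \leq(1-\kappa\lambda)h(x)-\lambda\frac{\kappa\gamma}2\|x\|^2.
\]
Thus $\widetilde h$ satisfies (H2). Since \eqref{eq:chain} does not use
quasar-convexity, $\rho\|x_k\|^p\leq F_\kappa(x_k)\leq F_\kappa(x_1)$. Also
$\rho\|x^*\|^p\leq f(x^*)\leq f(0)=\|b\|^2$. Hence $x^*$ and all $x_k$ lie in $K$.
It follows that $x^*$ minimizes $g+\widetilde h$ and that
$x_{k+1}\in\Prox_{\beta\widetilde h}(y_k)$. Apply Theorem~\ref{thm:main} to $g$ and
$\widetilde h$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The distance estimates of~\cite{BLY} follow from comparing a minimizer, exact or
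approximate, with the points of the segment that joins it to $\overline x_h$. Exact
minimizers give the geometric bound. The iterates become approximate minimizers of
their own subproblems as the values of $F_\kappa$ converge, and this gives the
asymptotic bound. The stationarity theory in~\cite{BLY} describes the limits of the
method, but the distance estimates do not depend on it. We have not examined
whether the constants $R_f$ and $C_\mu$ are optimal.

\end{document}
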